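# Pure Differential Privacy of Distributed Sketching for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed sketching, $q$ workers solve independent Gaussian sketches of a least squares problem and a master node averages their solutions. The known privacy guarantees are of $(\varepsilon,\delta)$ type, and $\delta>0$ is unavoidable once a Gaussian sketch is revealed. We ask whether the solutions also need $\delta>0$, and show that they do not. The minimizer of a Gaussian-sketched problem is purely differentially private over any closed constraint set, with no added noise. For unconstrained problems, averaging amplifies this guarantee: the pure privacy loss grows like $\sqrt{q\log q}$ rather than $q$, and we determine it up to constants. As a result, the unmodified algorithm is as accurate as any purely private mechanism, up to a factor that is constant when the dimension is at least logarithmic in the sample size. We also give unbiased heavy-tailed sketches that achieve $\delta=0$ against the workers themselves, even if all of them collude.

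## 1 Introduction

We study the privacy of the algorithm of Bartan and Pilanci [3] for minimizing $f(x)=\|Ax-b\|^2$, where $A\in\mathbb R^{n\times d}$. Each of $q$ workers receives an $m$-row Gaussian sketch of the data and returns the solution of the sketched problem. The average of these solutions is unbiased and has expected relative error exactly $d/(q(m-d-1))$. When no row is too influential, the sketches are $(\varepsilon,\delta)$-differentially private.

The authors of [3] compare this guarantee with that of an iterative method [10] having $\delta=0$. The gap appears to be inherent, because Gaussian laws with different covariances have an unbounded likelihood ratio. However, what gets published is usually the fitted model. This suggests two questions. Is the output of distributed sketching purely private? If so, does it matter how the sketched rows are divided among the workers?

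Both answers are yes. The second is the more surprising. For $m\gg d$, one sketch with $qm$ rows and $q$ sketches with $m$ rows give almost the same accuracy, and as sketches they reveal exactly the same information. Yet the pure privacy losses of the two outputs can differ by a factor polynomial in $q$, in favor of the distributed algorithm.

### 1.1 Related Work and Main Contributions

The privacy of Gaussian projections was discovered in [5] and applied to regression in [18]. In our notation, the resulting guarantee for distributed sketching [3, 4] is relative error $O(d^3\log(1/\delta)/(n\varepsilon)^2)$ for bounded, well-conditioned data. A tight Rényi analysis appears in [11], with iterative and fast variants in [12, 13]. The work [20] computes the exact privacy curve $\delta(\varepsilon)$ of a Gaussian projection in terms of leverage scores. An earlier version of [20] treated a single sketched solution, also with $\delta>0$. Since the exact curve is positive for every $\varepsilon$, no sharper analysis of the sketch can give pure privacy.

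Let $h$ bound the leverage of a row of $[A,b]$, so that $h=O(d/n)$ in the setting of [3]. We prove the following results, all with $\delta=0$.

- One sketched solution has privacy loss at most $(m+2d-2)h/2$, for every closed constraint set (Theorem 1).
- The loss of the averaged unconstrained solution is determined up to absolute constants (Theorem 2). The resulting error nearly matches a lower bound for all mechanisms (Theorem 3).
- A heavy-tailed oblivious sketch can itself be published with loss at most $mh/2$ (Theorem 4). A variant keeps the $O(1/\varepsilon^2)$ error of [3] against any number of colluding workers (Theorem 5).

Several ingredients are known. The unconstrained sketched solution has a Student $t$ law [1]. Heavy-tailed noise permits a data-dependent scale under pure privacy [16, 6], although those mechanisms compute the exact answer before perturbing it. Stable sketches give pure privacy for frequency moments [19]. Our lower bound for general mechanisms is a packing argument in the style of [9]. Pure private regression under a Gaussian data model is treated in [2]. Here the data are arbitrary and the error is measured against $\min f$.

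## 2 Preliminaries

Let $M=[A,b]$ have full column rank $p=d+1$. Write
$$\Sigma=M^TM,\qquad H=A^TA,\qquad x^*=\arg\min f,\qquad f^*=f(x^*)>0.$$
The *error* of a random vector $x$ is $\mathbb E f(x)/f^*-1$, which equals $\mathbb E\|A(x-x^*)\|^2/f^*$. Rescaling a sketch does not change its solution, so we give Gaussian sketches i.i.d. $\mathcal N(0,1)$ entries. Sketching matrices are kept secret.

> **Algorithm 1** (distributed sketching [3]).
> 1. The master sends $S_kM$, with $S_k\in\mathbb R^{m\times n}$, to worker $k=1,\dots,q$.
> 2. Worker $k$ returns $\hat x_k=\arg\min_x\|S_k(Ax-b)\|^2$.
> 3. The master outputs $\bar x=\frac1q\sum_k\hat x_k$.

Suppose that $M'$ is $M$ with one more row $a^T=(\alpha^T,\beta)$. The influence of this row has two parts, its leverage and its share of the residual:
$$\ell(a)=\alpha^TH^{-1}\alpha,\qquad \rho(a)=\frac{(\beta-\alpha^Tx^*)^2}{f^*},\qquad h(a)=a^T\Sigma^{-1}a=\ell(a)+\rho(a).$$
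We call $(M,M')$ an *$h$-pair* if $h(a)\le h$, and an *$(\ell,\rho)$-pair* if $\ell(a)\le\ell$ and $\rho(a)\le\rho$.

**Definition 1** (pure privacy [8]). Let a mechanism have output laws $P,P'$ on $M,M'$. Its *loss* on this pair is the least $\varepsilon$ such that $e^{-\varepsilon}P\le P'\le e^{\varepsilon}P$. It is *$\varepsilon$-private* on a family of pairs if its loss on each is at most $\varepsilon$.

The loss satisfies the triangle inequality, so replacing a row costs one deletion and one addition. As in [3], a bound on influence is needed. Rows of norm at most $B$ give $h\le B^2/\sigma_{\min}^2(M)$. Alternatively, one can append $\sqrt\lambda I_p$ to the data, as in [18]. Every pair with rows bounded by $B$ is then a $(B^2/\lambda)$-pair, so our privacy statements hold without any conditioning assumption. The error then refers to the ridge objective $f(x)+\lambda(\|x\|^2+1)$.

All proofs are in Appendix A.

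## 3 Gaussian Sketch

We begin with one worker, whose loss can be computed exactly.

**Lemma 1.** Let $m>d$ and $\nu=m-d+1$. For the Gaussian sketch,
$$\hat x_k\overset{d}{=}x^*+\sqrt{f^*}\,H^{-1/2}g/\sqrt X,\tag{1}$$
where $g\sim\mathcal N(0,I_d)$ and $X\sim\chi^2_\nu$ are independent. The density of $\hat x_k$ is proportional to $f(x)^{-(m+1)/2}$. Its loss is at most $\frac m2\log(1+h(a))$, with equality when $\rho(a)=0$.

The law (1) is that of [1]. The form of the density shows that sketch-and-solve samples exactly from the exponential mechanism [14] with score $-\log f$. With constraints there is no such formula, but pure privacy persists.

**Theorem 1** (Arbitrary Constraints). Let $\mathcal C\subseteq\mathbb R^d$ be a fixed nonempty closed set, and let $S$ be a Gaussian sketch with $m>d$ rows. Then $\arg\min_{x\in\mathcal C}\|S(Ax-b)\|^2$ is almost surely unique, and it is $\varepsilon$-private on $h$-pairs with
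$$\varepsilon=\frac{m+2d-2}{2}\log(1+h).$$

This covers the constrained Lasso, best subset selection and integer least squares. The bound does not depend on the size or shape of $\mathcal C$. By Lemma 1, it is sharp within a factor $1+2d/m$.

### 3.1 Privacy Amplification by Averaging

Composition bounds the loss of $\bar x$ by $q$ times that of one worker. The true loss is much smaller. From now on let $m\ge d+2$, so that $\nu\ge3$, and put
$$K=d+\nu\log(eq).$$
The key step is a pointwise estimate for sums of Student vectors. The factors $\zeta_k$ below are needed in Section 4.

**Lemma 2.** Let $g_k\sim\mathcal N(0,I_d)$, $X_k\sim\chi^2_\nu$, and identically distributed $\zeta_k\ge1$ all be independent. Write the density of $T=\sum_{k=1}^q g_k\sqrt{\zeta_k/X_k}$ at $t$ as $(2\pi)^{-d/2}\Phi(\|t\|^2)$, and let $\psi=-2\Phi'/\Phi$.

(a) For all $s>0$, we have $0\le\psi(s)\le\min\{(qν+d)/q^2,\ 4K/s\}$.

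(b) If $\zeta_k\equiv1$, then $\Phi(152Kq/\nu)\le e^{-K/12}\,\Phi(0)$.

**Theorem 2** (Privacy of the Average). Let $0\le\ell,\rho\le1$, and let $\varepsilon_q$ be the supremum over $(\ell,\rho)$-pairs of the loss of $\bar x$ with Gaussian sketches. Define
$$\Psi=3K(\ell+\rho)+2\sqrt{\ell\rho\,q\nu K}.$$
Then $c\min\{K,\Psi\}\le\varepsilon_q\le\Psi$ for an absolute constant $c>0$.

In particular, $\varepsilon_q=\Theta(\Psi)$ whenever $\Psi\le1$. The first term of $\Psi$ accounts for the change in the shape of the output law, and the second for the change in its center.

**Remark 1.** Take $d=100$, $\ell=10^{-6}$, $\rho=10^{-7}$, $m=10^4$ and $q=10^3$. Theorem 2 gives loss below $0.82$. A single sketch with the same error has worst-case loss above $4.9$, by Lemma 1.

**Remark 2.** Amplification can fail under constraints. If $\mathcal C$ has two points, the average reveals how many workers chose each. Its loss is then exactly $q$ times that of one worker.

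### 3.2 Optimality

The best use of Theorem 2 is to have many workers with very small sketches.

**Theorem 3** (Privacy and Accuracy). Let $0<\ell,\rho\le1$ and $\bar K=d+3\log(e/(\ell\rho))$. Suppose that $6\bar K(\ell+\rho)\le\varepsilon\le1/8$.

(a) With Gaussian sketches, $m=d+2$ and $q=\lfloor\varepsilon^2/(48\ell\rho\bar K)\rfloor$, the output $\bar x$ is $\varepsilon$-private on $(\ell,\rho)$-pairs. Its error on every dataset is at most $96\,d\bar K\ell\rho/\varepsilon^2$.

(b) Every mechanism that is $\varepsilon$-private on $(\ell,\rho)$-pairs has error at least $c\,d^2\ell\rho/\varepsilon^2$ on some dataset, for an absolute constant $c>0$.

For typical values $\ell\asymp d/n$ and $\rho\asymp1/n$, with $d\gtrsim\log n$ and $n\gtrsim d^2/\varepsilon$, the optimal error is therefore $\Theta(d^3/(n\varepsilon)^2)$, and Algorithm 1 attains it. No single Gaussian sketch does so for large $n$. Lemma 1 limits its size to $2\varepsilon/\log(1+\ell)$, which forces error $\Omega(d^2/(n\varepsilon))$.

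## 4 Other Sketching Matrices

Section 3 protects the data from someone who sees the solutions. The workers see the sketches, so pure privacy against them requires a different sketch. Both constructions below are linear and are drawn without looking at the data.

### 4.1 Matrix-$t$ Sketch

Let $G\in\mathbb R^{m\times n}$ and $\Omega\in\mathbb R^{(2m-p)\times m}$ be independent standard Gaussian matrices. We call
$$S=(\Omega^T\Omega)^{-1/2}G$$
the *matrix-$t$ sketch* with $m$ rows, after the distribution studied in [7].

**Theorem 4.** Run Algorithm 1 with independent matrix-$t$ sketches and $m\ge d+2$.

(a) Each matrix $S_kM$ is $\frac m2\log(1+h)$-private on $h$-pairs.

(b) The output $\bar x$ is unbiased, and its error is exactly
$$\frac{d}{q(m-d-1)}\Big(1+\frac{m-d}{m-2}\Big).$$

(c) The output $\bar x$ is $\Psi$-private on $(\ell,\rho)$-pairs, with $\Psi$ as in Theorem 2. A coalition of $j$ workers that also sees $\bar x$ has loss at most $\Psi+\frac{jm}2\log(1+\ell+\rho)$.

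The error exceeds the Gaussian error by a factor of at most $3$. At $m=d+2$ the factor is $1+2/d$.

### 4.2 Hybrid Sketch with a Hidden Dimension

If all workers collude, Theorem 4 gives error of order $dh/\varepsilon$. To obtain $1/\varepsilon^2$, we sketch in two stages and randomize the intermediate dimension.

Let $L=\varepsilon/h\ge3p$ and $N_0=\lfloor L\rfloor$. Set $\theta=0$ if $L<8p^2$, and $\theta=(1-16p^4/L^2)^{1/2}$ otherwise. Draw a secret integer $N$ with
$$\mathbb P(N=N_0+j)\propto\binom{j+4p^2-1}{j}\frac{\theta^j}{\gamma_{N_0+j}}\quad(j\ge0),\qquad \gamma_N=2^{-Np}\prod_{i=0}^{p-1}\frac{\Gamma(N-i/2)}{\Gamma((N-i)/2)^2}.$$
Let $S_0$ be a matrix-$t$ sketch with $N$ rows. Worker $k$ is assigned $S_k=G_kS_0$, where the $G_k\in\mathbb R^{m\times N}$ are independent Gaussian sketches.

**Theorem 5** (Colluding Workers). For every $q$ and every $m\ge d+2$, the collection $(S_1M,\dots,S_qM)$ is $\varepsilon$-private on $h$-pairs. The output $\bar x$ is unbiased, and its error is at most
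$$6d\min\Big\{\frac h\varepsilon,\ \frac{8p^2h^2}{\varepsilon^2}\Big\}+\frac{2d}{q(m-d-1)}.$$

Adding workers costs no privacy here, so the second term can be made negligible. The $O(1/\varepsilon^2)$ error of [3, Remark 1] thus holds with $\delta=0$, against the same adversary. The first term is at most a factor $O(d)$ above the lower bound of Theorem 3(b) with $\ell=\rho=h/2$. We do not know whether linear sketches must pay this factor.

## 5 Conclusion

The solutions of Gaussian-sketched least squares problems are purely private, although the sketches are not. Dividing the work among many workers improves this privacy enough to make the algorithm nearly optimal among all mechanisms. Heavy-tailed sketches extend pure privacy to the workers. The optimal dependence on $d$ under full collusion remains open.

## Broader Impact

The results are theoretical and assume exact sampling and secret sketching matrices. The bounds on influence must be public or enforced by regularization, since reading them off the data would itself leak information.

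## References

[1] D. Ahfock, W. Astle, S. Richardson. Statistical properties of sketching algorithms. *Biometrika*, 2021.

[2] P. Anderson, A. Bakshi, M. Majid, S. Tiegel. Sample-optimal private regression in polynomial time. *STOC*, 2025.

[3] B. Bartan, M. Pilanci. Distributed sketching methods for privacy preserving regression. arXiv:2002.06538.

[4] B. Bartan, M. Pilanci. Distributed sketching for randomized optimization: exact characterization, concentration and lower bounds. arXiv:2203.09755.

[5] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

[6] M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. *NeurIPS*, 2019.

[7] J. Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Ann. Math. Statist.*, 1967.

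[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[9] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[10] Z. Huang, S. Mitra, N. Vaidya. Differentially private distributed optimization. *ICDCN*, 2015.

[11] O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603.

[12] O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545.

[13] O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[15] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

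[16] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[17] I. Olkin, H. Rubin. Multivariate beta distributions and independence properties of the Wishart distribution. *Ann. Math. Statist.*, 1964.

[18] O. Sheffet. Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.

[19] L. Wang, I. Pinelis, D. Song. Differentially private fractional frequency moments estimation with polylogarithmic space. *ICLR*, 2022.

[20] Y. Wei, Y. Lu, M. Magdon-Ismail, V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243.

## Appendix A: Proofs

We use three standard facts [15, Chapter 3] about a Wishart matrix $V\sim W_r(k,\Xi)$ with $k\ge r$.

- **(W1)** Its density is $C_{r,k}(\det\Xi)^{-k/2}(\det V)^{(k-r-1)/2}e^{-\operatorname{tr}(\Xi^{-1}V)/2}$.
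- **(W2)** If $k>r+1$, then $\mathbb EV^{-1}=\Xi^{-1}/(k-r-1)$.
- **(W3)** The Schur complement of a $j\times j$ principal block is independent of that block. It is Wishart with $k-j$ degrees of freedom, and its scale is the corresponding Schur complement of $\Xi$. In particular, if $\Xi=I$ and $v\ne0$, then $\|v\|^2/v^TV^{-1}v\sim\chi^2_{k-r+1}$.

For a pair $(M,M')$, primes denote quantities of $M'$, and $\kappa=1+h(a)$. Since $\Sigma'=\Sigma+aa^T$,
$$\Sigma\preceq\Sigma'\preceq\kappa\Sigma,\qquad\det\Sigma'=\kappa\det\Sigma.\tag{2}$$
Along the path $\Sigma_\tau=\Sigma+\tau aa^T$, $\tau\ge0$, both $H_\tau$ and $f^*_\tau$ are nondecreasing. The residual $r_\tau=\beta-\alpha^Tx^*_\tau$ equals $r_0/(1+\tau\ell(a))$. Hence the influence of $a$ only decreases:
$$\ell_\tau:=\alpha^TH_\tau^{-1}\alpha\le\ell(a),\qquad\rho_\tau:=r_\tau^2/f_\tau^*\le\rho(a).\tag{3}$$
Finally, the substitution $x=x^*+\sqrt{f^*}H^{-1/2}t$ turns the problem into one with $\Sigma=I$, in which the error is $\mathbb E\|t\|^2$. We call this *whitening*.

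### A.1 Gaussian Sketch

**Proof of Lemma 1.** Whiten. Given $SA$, the solution is $\mathcal N(0,V^{-1})$, where $V=(SA)^TSA\sim W_d(m,I)$. Its unconditional law is rotation invariant. Its squared norm is distributed as $g^TV^{-1}g$, and hence as $\|g\|^2/X$ by (W3). This proves (1).

The vector $g/\sqrt X$ has density proportional to $(1+\|t\|^2)^{-(m+1)/2}$. Since $1+\|t\|^2=f(x)/f^*$ and $\det\Sigma=f^*\det H$, the density of $\hat x_k$ is
$$C_{m,d}\,(\det\Sigma)^{1/2}(f^*)^{(m-d)/2}f(x)^{-(m+1)/2}.$$
By (2), passing to $M'$ multiplies each of $f^*$ and $f(x)$ by a factor in $[1,\kappa]$. The density ratio therefore lies in $[\kappa^{-m/2},\kappa^{(m-d+1)/2}]$. If $\rho(a)=0$, then $f^*$ is unchanged, and $f'(x)/f(x)\to\kappa$ as $x\to\infty$ in the direction $H^{-1}\alpha$. The ratio then approaches $\kappa^{-m/2}$. ∎

**Proof of Theorem 1.** Almost surely $SA$ is injective, so the objective is coercive and $SA\,\mathcal C$ is closed. Given $SA$, the vector $Sb$ has a density on $\mathbb R^m$. Almost every point has a unique nearest point in a closed set, because the distance function is differentiable almost everywhere. This gives existence and uniqueness.

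*Finite sets.* Let $\mathcal C$ be finite and let $Y=SM$, whose rows are i.i.d. $\mathcal N(0,\Sigma)$. The algorithm minimizes $\|Yv\|$ over the candidates $v=(x,-1)$, $x\in\mathcal C$. Fix a candidate $w$, and let $E$ be the event that it is a minimizer. After a linear change of coordinates in $\mathbb R^p$, which also transforms the candidates, we may assume
$$\Sigma=I,\qquad\Sigma'=\operatorname{diag}(\kappa,1,\dots,1),\qquad w\in\operatorname{span}(e_1,e_2).$$
The $\mathcal N(0,1)$ density is at most $\sqrt\kappa$ times the $\mathcal N(0,\kappa)$ density. Applying this to the first column of $Y$ gives $P_I(E)\le\kappa^{m/2}P_{\Sigma'}(E)$.

For the other direction, $E$ is invariant under scaling $Y$, so $P_I(E)=P_{\kappa I}(E)$. It suffices to compare $\Sigma'$ with $\kappa I$. Write $Y=[Y_1,Y_2]$, where $Y_1$ has two columns. Let $Q\in\mathbb R^{m\times2}$ be the Gram–Schmidt basis of $Y_1$, and set
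$$Z=Q^TY_2,\qquad W=Y_2^T(I-QQ^T)Y_2.$$
For $v=(v_1,v_2)\in\mathbb R^2\times\mathbb R^{d-1}$,
$$\|Yv\|^2=\|Y_1v_1+QZv_2\|^2+v_2^TWv_2.$$
Replacing $W$ by $\kappa W$ leaves the value at $w$ unchanged and decreases no other value. It therefore preserves $E$.

Under either covariance, $Y_1$, $Z$ and $W$ are independent. The law of $W$ under $\kappa I$ is that of $\kappa W$ under $\Sigma'$. The entries of $(Y_1,Z)$ are independent centered Gaussians. Exactly $m+2(d-1)$ of them have variance $1$ under $\Sigma'$ and $\kappa$ under $\kappa I$, and the rest have variance $\kappa$ under both. Hence
$$P_{\Sigma'}(E)\le\kappa^{(m+2d-2)/2}P_{\kappa I}(E)=\kappa^{(m+2d-2)/2}P_I(E).$$
Summing over candidates proves the claim for finite $\mathcal C$.

*Closed sets.* Take increasing finite subsets whose union is dense in $\mathcal C$. By coercivity and uniqueness, their minimizers converge almost surely to the minimizer over $\mathcal C$. The privacy inequalities pass to the limit for nonnegative bounded continuous test functions, and hence hold for Borel sets. ∎

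**Proof of Lemma 2.** Let $u_k=\zeta_k/X_k$ and $U=\sum_ku_k$. Given $U$, we have $T\sim\mathcal N(0,UI_d)$, so
$$\Phi(s)=\mathbb E\big[U^{-d/2}e^{-s/(2U)}\big].$$
This function is decreasing and log-convex. Thus $\psi$ is nonnegative and nonincreasing.

(a) The sum $R=\sum_kX_k\sim\chi^2_{q\nu}$ is independent of the ratios $X_k/R$. So $1/U=R\eta$ with $\eta$ independent of $R$. Moreover $\eta\le q^{-2}$, because $U\ge\sum_k1/X_k\ge q^2/R$. Therefore
$$\psi(s)\le\psi(0)=\frac{\mathbb ER^{d/2+1}}{\mathbb ER^{d/2}}\cdot\frac{\mathbb E\eta^{d/2+1}}{\mathbb E\eta^{d/2}}\le\frac{q\nu+d}{q^2}.$$

For the second bound, we double $U$ by changing the contribution of just one worker. The density $\pi$ of $u_k$ satisfies
$$u^{\nu/2+1}\pi(u)=C_\nu\,\mathbb E\big[\zeta_k^{\nu/2}e^{-\zeta_k/(2u)}\big],$$
which is nondecreasing in $u$. Consider the map that adds $U$ to the largest coordinate of $(u_1,\dots,u_q)$. That coordinate remains the largest, so the map is injective off a null set. It has Jacobian $2$ and doubles $U$. It multiplies one coordinate by at most $1+q$, so it multiplies the joint density by at least $(1+q)^{-\nu/2-1}$. A change of variables gives, for every nonnegative function $\omega$,
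$$\mathbb E\,\omega(U)\ge(1+q)^{-\nu/2-1}\,\mathbb E\,\omega(2U).$$
In particular, $\Phi(s)\ge(1+q)^{-\nu/2-1}2^{-d/2}\Phi(s/2)$. Since $\psi$ is nonincreasing,
$$\frac{s\psi(s)}4\le\log\frac{\Phi(s/2)}{\Phi(s)}\le\frac d2\log2+\Big(\frac\nu2+1\Big)\log(1+q)\le K.$$

(b) Let $\xi_k=\nu/X_k$. The Chernoff bound gives $\mathbb P(\xi_k>y)\le(e/y)^{\nu/2}$. Put $y_j=2e(eq/j)^{5/6}$. The $j$th largest of the $\xi_k$ exceeds $y_j$ with probability at most
$$(eq/j)^j(e/y_j)^{j\nu/2}\le2^{-j}(eq/j)^{-j\nu/12}\le2^{-j}(eq)^{-\nu/12}.$$
Here we used $\nu\ge3$ and the fact that $j\log(eq/j)$ increases on $[1,q]$. Also $\sum_{j\le q}y_j\le12e^{11/6}q\le76q$. With $\bar u=76q/\nu$, it follows that $\mathbb P(U>\bar u)\le(eq)^{-\nu/12}$.

Jensen's inequality gives $\Phi(0)\ge(\mathbb EU)^{-d/2}$, and $\mathbb EU=q/(\nu-2)\le3q/\nu$. Splitting the expectation at $U=\bar u$ yields
$$\frac{\Phi(2\bar uK)}{\Phi(0)}\le e^{-K}+\Big(\frac3{76}\Big)^{d/2}(eq)^{-\nu/12}.$$
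Each term is at most $\frac12e^{-K/12}$. ∎

**Proof of Theorem 2.** *Upper bound.* By (1), $\bar x$ has the law of $x^*+\sqrt{f^*}H^{-1/2}T/q$. Along the path $\Sigma_\tau$, its log-density at a fixed $x$ is, up to a constant,
$$\tfrac12\log\det H_\tau-\tfrac d2\log f_\tau^*+\log\Phi(s),\qquad s=q^2\big(f_\tau(x)/f^*_\tau-1\big).$$
We have $\partial_\tau\log\det H_\tau=\ell_\tau$, $\partial_\tau f_\tau^*=r_\tau^2$ and $\partial_\tau f_\tau(x)=(\alpha^Tx-\beta)^2$. Let $y=q\,\alpha^T(x-x_\tau^*)/\sqrt{f^*_\tau}$. Then $y^2\le\ell_\tau s$ by Cauchy–Schwarz, and
$$\partial_\tau s=y^2-\rho_\tau s-2qy\,r_\tau/\sqrt{f_\tau^*}.$$
The derivative of the log-density is therefore
$$\tfrac12\big(\ell_\tau-\psi(s)y^2\big)+\tfrac12\rho_\tau\big(s\psi(s)-d\big)+q\,\psi(s)\,y\,r_\tau/\sqrt{f_\tau^*}.$$
Lemma 2(a) gives $s\psi\le4K$ and $q^2s\psi^2\le4K(q\nu+d)$. By (3), the derivative has absolute value at most
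$$2K(\ell+\rho)+2\sqrt{\ell\rho K(q\nu+d)}\le\Psi,$$
where we used $2\sqrt{\ell\rho Kd}\le K(\ell+\rho)$. Integrating over $\tau\in[0,1]$ proves $\varepsilon_q\le\Psi$.

*Lower bound: change of shape.* Take $\Sigma=I$, and let $\varphi(r)=\log(\Phi(0)/\Phi(r^2))$, an increasing function with $\varphi(0)=0$. By Lemma 2(b), $\varphi(r_+)\ge K/12$ for $r_+^2=152Kq/\nu$.

Add either the row $(\sqrt\ell e_1^T,0)$ or the row $(0,\sqrt\rho)$. Neither moves $x^*=0$. Comparing the log-likelihood ratio on the line $\mathbb Re_1$ with its value at the origin gives
$$\varphi(\lambda r)-\varphi(r)\le2\varepsilon_q\quad\text{for all }r\ge0,\qquad\lambda=\sqrt{1+\max(\ell,\rho)}.\tag{4}$$
We may assume $\lambda>1$. Note that $(\ell+\rho)/8\le\log\lambda\le1/2$. There are two cases.

- If $d>q\nu$, then $K\le2d$. The function $e^{-\varphi(\|t\|)}$ is integrable on $\mathbb R^d$, so (4) forces $2\varepsilon_q\ge d\log\lambda$.
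- If $d\le q\nu$, then Lemma 2(a) gives $\varphi(r)\le\nu r^2/q$. Hence $\varphi(r_-)\le K/24$ for $r_-^2=Kq/(24\nu)$. Since $r_+/r_-<61$, iterating (4) gives $K/24\le2\varepsilon_q\lceil\log61/\log\lambda\rceil$.

In both cases, $\varepsilon_q\ge c_1K(\ell+\rho)$ for an absolute constant $c_1>0$.

*Lower bound: change of center.* Assume $\ell\rho>0$. Form $M'$ by adding the row $(\sqrt\ell e_1^T,\sqrt\rho)$ to $M$. Form $M''$ by adding $(\sqrt\ell e_1^T,0)$ to $M$, followed by $(0,\sqrt{\rho/(1+\ell)})$. The datasets $M'$ and $M''$ are joined by three $(\ell,\rho)$-pairs.

Both have $H=I+\ell e_1e_1^T$ and $f^*=1+\rho/(1+\ell)$, and their solutions differ by $\sqrt{\ell\rho}\,e_1/(1+\ell)$. Their output laws are thus translates of each other. In the coordinates of $T$, the translation has length $\Delta=q\sqrt{\ell\rho/(1+\ell+\rho)}$. Hence $\varphi(r+\Delta)-\varphi(r)\le3\varepsilon_q$ for all $r\ge0$, and
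$$K/12\le\varphi(r_+)\le3\varepsilon_q\lceil r_+/\Delta\rceil.$$
This gives $\varepsilon_q\ge c_2\min\{K,\sqrt{\ell\rho q\nu K}\}$. The two lower bounds together prove the claim. ∎

**Proof of Theorem 3.** (a) The hypothesis gives $\varepsilon^2\ge144\ell\rho\bar K^2$. Hence $q\ge1$ and $q\ge\varepsilon^2/(96\ell\rho\bar K)$. Since $\nu=3$ and $q\le1/(\ell\rho)$, we have $K\le\bar K$. Each term of $\Psi$ is then at most $\varepsilon/2$. By (1), the error is $d/q$.

(b) Start from a dataset $M$ with $\Sigma=I$, and let $k=\lfloor d/(8\varepsilon)\rfloor\ge d/(16\varepsilon)$. Note that $k\ell,k\rho\le1$. For $u\in\{\pm d^{-1/2}\}^d$, form $M_u$ by adding $k$ copies of the row $(\sqrt\ell u^T,\sqrt\rho)$. By (3), each addition is an $(\ell,\rho)$-pair. The output laws therefore satisfy $P_{M_u}\le e^{d/8}P_M$.

The dataset $M_u$ has $H\succeq I$ and $f^*\le2$. Its solution is $ru$, where $r=k\sqrt{\ell\rho}/(1+k\ell)\ge k\sqrt{\ell\rho}/2$. If $\|x-ru\|^2<r^2/2$, then $\langle u,x/\|x\|\rangle>1/\sqrt2$. For fixed $x$, Hoeffding's inequality shows that this holds for at most a fraction $e^{-d/4}$ of the vectors $u$.

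Consequently, the average over $u$ of $P_{M_u}(\|x-ru\|^2<r^2/2)$ is at most $e^{d/8-d/4}\le e^{-1/8}$. For some $u$, the error is at least $(1-e^{-1/8})r^2/4\ge c\,d^2\ell\rho/\varepsilon^2$. ∎

### A.2 Other Sketches

**Proof of Theorem 4.** (a) Let $V=\Omega^T\Omega\sim W_m(2m-p,I)$. Given $V$, the density of $Y=SM$ is proportional to
$$(\det V)^{p/2}(\det\Sigma)^{-m/2}\exp\big(-\tfrac12\operatorname{tr}(VY\Sigma^{-1}Y^T)\big).$$
Integrating over $V$ with (W1) gives a constant multiple of
$$(\det\Sigma)^{-m/2}\det(I+Y\Sigma^{-1}Y^T)^{-m}=(\det\Sigma)^{m/2}\det(\Sigma+Y^TY)^{-m}.\tag{5}$$
Passing to $\Sigma'$ multiplies $\det\Sigma$ by $\kappa$. It multiplies $\det(\Sigma+Y^TY)$ by $1+a^T(\Sigma+Y^TY)^{-1}a\in[1,\kappa]$. The density ratio thus lies in $[\kappa^{-m/2},\kappa^{m/2}]$.

(b) Whiten, and write $GM=[G_A,g]$. The worker minimizes $(G_At-g)^TV^{-1}(G_At-g)$. Condition on $G_A$, and rotate $\mathbb R^m$ so that $G_A$ consists of a $d\times d$ block $R$ above zeros. The joint law of $V$ and $g$ is unchanged.

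Split $g=(g_1,g_2)$ and $\Omega=[\Omega_1,\Omega_2]$ accordingly, and let $V_{22}=\Omega_2^T\Omega_2$. The minimizer satisfies
$$Rt=g_1-\Omega_1^T\Omega_2V_{22}^{-1}g_2.$$
Given $\Omega_2$ and $g_2$, the right side is $\mathcal N(0,\zeta I_d)$, where $\zeta=1+g_2^TV_{22}^{-1}g_2$. Since $R^TR=G_A^TG_A$, the vector $t$ is distributed as the Gaussian-sketch solution times an independent factor $\sqrt\zeta\ge1$. By (W2), $\mathbb E\zeta=1+(m-d)/(m-2)$. Unbiasedness and the error formula now follow from (1).

(c) The upper bound in Theorem 2 used only Lemma 2(a), which allows these factors $\zeta$. The view of a coalition is a function of its own $j$ sketches and the average of the other $q-j$ solutions. These are independent, so their losses add. Finally, $\Psi$ is increasing in $q$. ∎

**Proof of Theorem 5.** Log-convexity of $\Gamma$ gives $x-\frac12\le\Gamma(x+\frac12)^2/\Gamma(x)^2\le x$ for $x>1/2$. Therefore
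$$1\le\frac{\gamma_{N+1}}{\gamma_N}\le\prod_{i=0}^{p-1}\frac{N-i/2}{N-i-1}\le\exp\Big(\frac{p^2}{N-p}\Big).\tag{6}$$
In particular, the law of $N$ is normalizable.

*Privacy.* Let $F=(S_0M)^TS_0M$. Given $F$ and $N$, the rows received by the workers are i.i.d. $\mathcal N(0,F)$. This law does not involve $N$, so it suffices to show that $F$ is private.

By (5), given $N$, the matrix $F$ has density proportional to
$$(\det\Sigma)^{N/2}(\det F)^{(N-p-1)/2}\det(\Sigma+F)^{-N}.$$
Its integral is the multivariate beta function $\Gamma_p(N/2)^2/\Gamma_p(N)$, where $\Gamma_p(x)=\pi^{p(p-1)/4}\prod_{i<p}\Gamma(x-i/2)$ [17]. The conditional density is thus $C_p\gamma_N(\det F)^{-(p+1)/2}z^N$, where
$$z=\frac{\sqrt{\det\Sigma\,\det F}}{\det((\Sigma+F)/2)}=\prod_{i=1}^p\frac{2\sqrt{\mu_i}}{1+\mu_i}\in(0,1]$$
and the $\mu_i$ are the eigenvalues of $\Sigma^{-1}F$. Summing over $N$, the density of $F$ is
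$$C\,(\det F)^{-(p+1)/2}\,z^{N_0}(1-\theta z)^{-4p^2},$$
with $C$ independent of $\Sigma$.

Along the path $\Sigma_\tau$,
$$|\partial_\tau\log z|=\big|a^T\big(\tfrac12\Sigma_\tau^{-1}-(\Sigma_\tau+F)^{-1}\big)a\big|\le\frac h2\max_i\frac{|\mu_i-1|}{\mu_i+1}\le\frac h2\sqrt{1-z^2}.$$
The last step holds because each factor in the product for $z$ is at least $z$. Also $(1-\theta z)^2\ge(1-\theta^2)(1-z^2)$. The derivative of the log-density is therefore bounded in absolute value by
$$\frac h2\Big(N_0+\frac{4p^2\theta}{\sqrt{1-\theta^2}}\Big)\le hL=\varepsilon.$$
Integrating over $\tau\in[0,1]$ proves privacy.

*Error.* Whiten, and let $x_F$, $f_F^*$ and $H_F$ be the quantities associated with $S_0M$. By (1), given $F$ and $N$, the output has mean $x_F$ and covariance $f_F^*H_F^{-1}/(q(m-d-1))$. By Theorem 4(b), given $N$, the vector $x_F$ has mean zero and $\mathbb E\|x_F\|^2\le3d/(N-p)$. So $\bar x$ is unbiased, and its error is at most
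$$3d\,\mathbb E\frac1{N-p}+\frac{\mathbb E[f_F^*\operatorname{tr}H_F^{-1}]}{q(m-d-1)}.\tag{7}$$

For the second term, fix $N$. Draw $\Lambda\sim W_p(N,I)$ and then $N$ independent rows from $\mathcal N(0,\Lambda^{-1})$. By (W1), the result has density (5) with $m=N$ and $\Sigma=I$. We may therefore take $F\sim W_p(N,\Lambda^{-1})$ given $\Lambda$. Let $\tilde\Lambda$ be the Schur complement of the entry $\Lambda_{pp}$. Applying (W2) and (W3) first to $F$ and then to $\Lambda$ gives
$$\mathbb E[f_F^*\operatorname{tr}H_F^{-1}\mid N]=\frac{N-d}{N-d-1}\,\mathbb E\frac{\operatorname{tr}\tilde\Lambda}{\Lambda_{pp}}=\frac{N-d}{N-d-1}\cdot\frac{d(N-1)}{N-2}\le2d,$$
since $N\ge3p$.

It remains to bound the first term of (7). If $L<8p^2$, then $N=N_0$ and $N-p\ge L/2$, so this term is at most $6d/L$.

If $L\ge8p^2$, write $N=N_0+j$, so that $N-p\ge j+2p^2$. By (6) and the inequality $e^x\le1+2x$ on $[0,1]$, we have $\gamma_{N+1}/\gamma_N\le(j+4p^2)/(j+2p^2)$. Hence
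$$\frac{\mathbb P(N=N_0+j+1)}{\mathbb P(N=N_0+j)}\ge\theta\,\frac{j+2p^2}{j+1}.$$
The right side is the same ratio for the negative binomial variable $J$ with $\mathbb P(J=j)=\binom{j+2p^2-1}{j}\theta^j(1-\theta)^{2p^2}$. So $N-N_0$ stochastically dominates $J$, and
$$\mathbb E\frac1{N-p}\le\mathbb E\frac1{J+2p^2-1}=\frac{1-\theta}{2p^2-1}\le\frac{16p^2}{L^2}.$$
The first term of (7) is then at most $48dp^2/L^2$. In both cases it is at most $6d\min\{1/L,\,8p^2/L^2\}$. ∎
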